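\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tail}{\bar\Phi}

\begin{document}
\title{Uniformly Valid Inference for Ranks using the Unstudentized Bootstrap and Multinomial Data with Any Number of Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Confidence sets for the ranks of multinomial categories, such as parties in a poll, can be computed by bootstrapping the largest error among pairwise differences of counts. Existing justifications restrict the number of categories or their probabilities. We remove these restrictions for the unstudentized bootstrap. At any confidence level of at least 95\%, the coverage of its simultaneous confidence sets for the ranks, minimized over all multinomial distributions with any number of categories, converges to the nominal level. At every level, its two-sided marginal and simultaneous sets are uniformly asymptotically valid provided that the expected number of observations outside the most likely category diverges. Both results rest on a bound that holds at every sample size. For each $\varepsilon>0$ there is a constant $K$, which we do not compute, such that raising the critical value to at least $K$ observations keeps undercoverage at most $\varepsilon$, whatever the probabilities and the family of comparisons. These guarantees do not come from consistency or from a normal approximation. They include cases where the bootstrap is inconsistent, and cases where normal critical values have coverage tending to zero.
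\end{abstract}

\section{Introduction}

Rankings are often computed from counts of choices. Parties are ranked by the number of respondents who support them, products by the number of buyers, and names by the number of births. The list of categories may be long, and many of them may be chosen only a few times. A confidence set for a rank should remain reliable in these circumstances.

\citet{BMRSW} propose two kinds of confidence sets for this problem. The first combines exact binomial tests with a Bonferroni or Holm correction and is valid for all multinomial distributions. The second uses the bootstrap, which accounts for the dependence between comparisons. They justify it for a fixed distribution, and point out that available uniformity results require probabilities bounded away from zero and one. Their simulations suggest that more is true. The unstudentized bootstrap covers the ranks when there are many sparse categories, and even in designs where its intervals for the underlying differences undercover badly. This paper asks which restrictions that bootstrap actually needs.

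For simultaneous confidence sets at levels of 95\% or more, it needs none. With $n$ observations, $p$ categories and probabilities $\theta$, we prove for $\alpha\le0.05$ that
\[
\lim_{n\to\infty}\ \inf_{p\ge2}\ \inf_\theta\ P\{\text{all $p$ ranks are covered}\}=1-\alpha .
\]
For any $\alpha$, and for two-sided marginal sets as well, we prove uniform asymptotic validity under the single condition $n(1-\max_j\theta_j)\to\infty$. Under this condition the intervals for the differences are also valid. The number of categories may grow at any rate, and every expected count may tend to zero.

The main step is a finite-sample bound. Consider the event that the error in some difference of counts reaches a given threshold, where each pair has its own threshold of at least $K$ observations. We show that the bootstrap is unlikely to understate the probability of this event by much, with an error that tends to zero as $K\to\infty$ and does not depend on $n$, $p$ or $\theta$. It may overstate the probability badly. Two facts explain the bound. First, the bootstrap replaces the mean of a small count by a noisy estimate, and the noise thickens both far tails. Second, the event is always witnessed by just two categories. Relative errors in tail probabilities therefore do not accumulate over the categories.

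Besides \citet{BMRSW} and the general construction of \citet{MRSW}, our paper is most closely related to work on the bootstrap for maxima in high dimensions, including \citet{CCK}, \citet{DZ} and \citet{CCKK}. Applied to standardized differences of counts, those theorems need expected counts that exceed a power of $\log(pn)$. \citet{Deng} weakens such growth conditions by inflating the critical value, but does not remove them. \citet{LLM} treat multinomial data with many categories, assuming polynomial decay of the sorted probabilities and restricting the intervals to cells with enough observations. \citet{RS} give general conditions for uniform validity. The uniform weak convergence in \citet{GZ} holds on the scale $\sqrt n$, and so does not determine coverage when $\max_j\theta_j\to0$. \citet{KP} bound the largest estimation error by concentration inequalities. To our knowledge, no earlier result gives bootstrap coverage uniformly over the number of categories and all their probabilities.

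Section~\ref{sec:main} gives the setup and the main results. Section~\ref{sec:limits} shows that they cannot be obtained from consistency or from a normal approximation, and says what remains open. The proofs are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}

Let $J\equiv\{1,\ldots,p\}$ with $p\ge2$, and let $X$ be multinomial with parameters $n$ and $\theta$. Entries of $\theta$ may be tied or zero. The rank of category $j$ is $r_j\equiv1+|\{k:\theta_k>\theta_j\}|$. Given $X$, let $X^*$ be multinomial with parameters $n$ and $X/n$, and write $P^*$ for probability conditional on $X$. The sampling errors and their bootstrap versions are
\[
\xi_j\equiv X_j-n\theta_j,\qquad \xi_j^*\equiv X_j^*-X_j .
\]
They are measured in numbers of observations, as are all thresholds below.

Let $J_0\subseteq J$ be a nonempty set of categories of interest. Confidence sets for their ranks are built from tests of $H_{j,k}\colon\theta_j\le\theta_k$ for $(j,k)$ in a nonempty set $I$ of ordered pairs with $j\ne k$.

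\begin{algorithm}\label{alg}
Fix $\alpha\in(0,1)$, the set $I$, nonrandom weights $w_{j,k}>0$ and a floor $K\ge0$.
\begin{enumerate}
\item Let $T^*\equiv\max_{(j,k)\in I}(\xi_j^*-\xi_k^*)/w_{j,k}$ and $c^*\equiv\min\{c:P^*\{T^*\le c\}\ge1-\alpha\}$.
\item For $(j,k)\in I$, reject $H_{j,k}$ if $X_j-X_k>\max\{K,c^*w_{j,k}\}$.
\item For $j\in J_0$, report
\[
R_{n,j}\equiv\big\{1+|\{k:H_{k,j}\text{ is rejected}\}|,\ \ldots,\ p-|\{k:H_{j,k}\text{ is rejected}\}|\big\}.
\]
\end{enumerate}
\end{algorithm}

The corresponding confidence bounds cover all the differences $\theta_j-\theta_k$ on the event
\[
\mathcal C\equiv\big\{\xi_j-\xi_k\le\max\{K,c^*w_{j,k}\}\ \text{ for all }(j,k)\in I\big\}.
\]
On $\mathcal C$ no true hypothesis is rejected. Whenever no true hypothesis is rejected, $r_j\in R_{n,j}$ for all $j\in J_0$.

We call the algorithm the \emph{plain bootstrap} when $K=0$, all weights equal one, and $I$ consists of all ordered pairs with at least one member in $J_0$. This is the two-sided procedure called ``boot'' by \citet{BMRSW}. Its sets are marginal if $J_0$ is a singleton and simultaneous if $J_0=J$.

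\subsection{Bounds for Every Sample Size}

For an array $t=(t_{j,k})_{j\ne k}$ with entries in $(-\infty,\infty]$, define
\[
V(t)\equiv\{y\in\mathbb R^p:y_j-y_k\ge t_{j,k}\text{ for some }j\ne k\}.
\]
An infinite entry removes a pair from consideration.

\begin{theorem}\label{thm:dom}
For every $\varepsilon>0$ there is $K(\varepsilon)<\infty$ with the following property. For all $n$, $p$ and $\theta$, and every nonrandom array $t$ whose entries are at least $K(\varepsilon)$,
\[
P\Big\{P^*\{\xi^*\in V(t)\}\ge P\{\xi\in V(t)\}-\varepsilon\Big\}\ge1-\varepsilon .
\]
\end{theorem}

The usual bootstrap theorems bound the absolute difference of these two probabilities. Coverage needs only the direction stated here.

\begin{theorem}\label{thm:floor}
Let $\varepsilon>0$, and use Algorithm~\ref{alg} with a floor $K\ge K(\varepsilon/2)$. For all $n$, $p$, $\theta$, $\alpha$, $J_0$, $I$ and nonrandom weights,
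\[
P\{r_j\in R_{n,j}\ \forall j\in J_0\}\ge P\{\mathcal C\}\ge1-\alpha-\varepsilon .
\]
\end{theorem}

In particular, a floor $K_n$ that tends to infinity arbitrarily slowly gives uniform asymptotic validity over all multinomial distributions, for one-sided and two-sided sets alike.

\begin{remark}[Stepwise Improvements]
The bound on rank coverage also holds for the stepdown method of \citet{RW}, which deletes the rejected pairs from $I$ and repeats Steps 1 and 2. Let $I_0\subseteq I$ index the true hypotheses. Until the first false rejection, the remaining set contains $I_0$, so its critical value is at least that of $I_0$. A false rejection thus implies that $\mathcal C$ fails for the nonrandom family $I_0$.
\end{remark}

\begin{remark}[Weights]\label{rem:weights}
Equal weights can give wide sets for small categories. By conditioning, Theorem~\ref{thm:floor} allows positive weights computed from independent data, such as standard errors from an earlier poll or from a part of the sample that has been set aside. The guarantee does not depend on their accuracy.
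\end{remark}

\subsection{Marginal and Simultaneous Confidence Sets without a Floor}

Let $m\equiv n(1-\max_j\theta_j)$ be the expected number of observations outside the most likely category. When $m$ is large, the critical value of the plain bootstrap is itself large, so no floor is needed. When $m$ is bounded, the differences may not be covered and a separate argument is required.

\begin{theorem}\label{thm:plain}
Consider the plain bootstrap.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$ and every sequence $m_n\to\infty$,
\[
\liminf_{n\to\infty}\ \inf_{p,\,J_0}\ \inf_{\theta:\,m\ge m_n}P\{\mathcal C\}\ge1-\alpha .
\]
The same bound therefore holds for $P\{r_j\in R_{n,j}\ \forall j\in J_0\}$.
\item[(ii)] If $J_0=J$ and $0<\alpha\le0.05$, then
\[
\lim_{n\to\infty}\ \inf_{p\ge2}\ \inf_\theta\ P\{r_j\in R_{n,j}\ \forall j\in J\}=1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[$\tau$-Best]
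If all ranks are covered, then $\{j:\min R_{n,j}\le\tau\}$ contains $\{j:r_j\le\tau\}$ for every $\tau$. The lower bounds for $J_0=J$ thus apply to confidence sets for the $\tau$-best categories.
\end{remark}

\begin{remark}[Bands for the Probabilities]
Add a category of probability zero and let it be the only member of $J_0$. Then $T^*=\max_j|\xi_j^*|$. By part (i), the intervals $(X_j\pm c^*)/n$ are uniformly asymptotically valid for all the $\theta_j$ simultaneously whenever $m\to\infty$. This includes the bin probabilities of a histogram with nonrandom bins, however narrow.
\end{remark}

\section{Inconsistency and Normal Critical Values}\label{sec:limits}

The following examples show why these results need an argument of their own.

\begin{theorem}\label{thm:limits}
Fix $\alpha\in(0,1)$ and consider the plain bootstrap.
\begin{enumerate}
\item[(i)] If $\theta$ is uniform and $p=n^3$, then $\max_{j,k}(\xi_j-\xi_k)=1$ with probability tending to one, whereas $c^*\to\infty$ in probability.
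\item[(ii)] Let $\theta$ be uniform, $n=\lceil p\log p\rceil\to\infty$ and $J_0=\{1\}$. Replace $\xi^*$ by a normal vector with the same conditional mean and covariance. Then $P\{r_1\in R_{n,1}\}\to0$, even if a fixed floor is added.
\item[(iii)] If $p=2$ and $\theta=(1-n^{-2},n^{-2})$, then $P\{\mathcal C\}\to0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:plain}(i) applies to the sequences in (i) and (ii). The bootstrap is thus valid where it is inconsistent, and also where its normal counterpart fails completely. Part (iii) shows that coverage of the differences needs either a floor or a condition on $m$. Theorem~\ref{thm:plain}(ii) is therefore a property of ranks in particular. It establishes, for simultaneous sets, the contrast between ranks and differences that \citet{BMRSW} observed for marginal sets in simulations.

\begin{remark}[Open Questions]
Our proof gives no numerical value for $K(\varepsilon)$. The exact tests of \citet{BMRSW} remain the way to certify a given level at a given sample size. We do not treat studentization by standard errors from the same sample. We also leave open whether Theorem~\ref{thm:plain}(ii) extends to marginal sets or to $\alpha>0.05$; by part (i), only bounded $m$ is in question.
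\end{remark}

\appendix
\section{Bootstrap Bounds for Independent Counts}

The first lemma combines one-at-a-time replacement, as in Lindeberg's method, with a count of pivotal coordinates, a device familiar from percolation \citep{Russo}.

A \emph{state} is a pair $y=(y^+,y^-)\in[-\infty,\infty)^2$. Fix an array $t$. For random states $Y_1,\ldots,Y_p$, let $A(Y)$ be the event that $Y_j^++Y_k^-\ge t_{j,k}$ for some $j\ne k$. We call such a pair a \emph{witness}, and use the same word for $V(t)$. The \emph{exit function} of $Y_j$ is
\[
e_j(a,b)\equiv P\{Y_j^+\ge a\text{ or }Y_j^-\ge b\},\qquad a,b\in(-\infty,\infty].
\]

\begin{lemma}\label{lem:pivot}
Let $Y_j$, $j\in J$, be independent states with exit functions $e_j$. Let $(Z_j,Y_j^*)$, $j\in J$, be independent, and let $e_j^*$ be the exit function of the state $Y_j^*$ given $Z_j$. Suppose that for some $\eta\in(0,1)$ and all $j,a,b$,
\begin{equation}\label{eq:exit}
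E[e_j^*(a,b)]\ge(1-\eta)e_j(a,b),\qquad \Var[e_j^*(a,b)]\le\eta E[e_j^*(a,b)].
\end{equation}
Then $E\big[(P\{A(Y)\}-P\{A(Y^*)\mid Z\})_+\big]\le2\eta+\sqrt{2\eta}$.
\end{lemma}

\begin{proof}
For any independent states, let $A_{-j}$ be the event that some witness does not involve $j$. Put $a_j\equiv\min_{k\ne j}(t_{j,k}-Y_k^-)$ and $b_j\equiv\min_{k\ne j}(t_{k,j}-Y_k^+)$. These depend only on the other states, so
\begin{equation}\label{eq:pivot}
P\{A\}=P\{A_{-j}\}+E\big[1_{A_{-j}^c}\,e_j(a_j,b_j)\big].
\end{equation}
Hence $P\{A\}$ does not decrease when one state is replaced by a state with a larger exit function. The last term is $P\{A\setminus A_{-j}\}$. On that event $j$ belongs to every witness, so
\begin{equation}\label{eq:two}
\sum_jP\{A\setminus A_{-j}\}\le2 .
\end{equation}

Replace each $Y_j$ by $(-\infty,-\infty)$ independently with probability $\eta$. The exit functions become $(1-\eta)e_j$, and a given witness survives with probability $(1-\eta)^2$. Unconditionally, the $Y_j^*$ are independent with exit functions $E[e_j^*]$. Replacing the states one at a time gives $P\{A(Y^*)\}\ge(1-\eta)^2P\{A(Y)\}\ge P\{A(Y)\}-2\eta$.

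Now apply \eqref{eq:pivot} to $h(Z)\equiv P\{A(Y^*)\mid Z\}$, with all events and thresholds defined from $Y^*$. Only $e_j^*$ depends on $Z_j$. Jensen's inequality and \eqref{eq:exit} give
\[
\Var[h(Z)\mid Z_{-j}]\le\eta\,P\{A\setminus A_{-j}\mid Z_{-j}\}.
\]
The Efron--Stein inequality, $\Var[h]\le\sum_jE[\Var[h\mid Z_{-j}]]$ \citep[Theorem 3.1]{BLM}, and \eqref{eq:two} yield $\Var[h]\le2\eta$. The bounds on the mean and variance of $h$ prove the lemma.
\end{proof}

The next lemma says that the bootstrap does not, on average, understate a tail of one Poisson count, even after a fixed shift. Let $F_x^\pm(a)\equiv P\{\pm(\Poi(x)-x)\ge a\}$.

\begin{lemma}\label{lem:tail}
For $\eta>0$, $B\ge2$ and an integer $D\ge0$, there is a positive $M(\eta,B,D)<\infty$ such that the following holds for either sign. If $Z\sim\Poi(\lambda)$, $a\in\mathbb R$ and $\max\{\lambda,a\}\ge M(\eta,B,D)$, then $q\equiv F_Z^\pm(a+D)\,1\{Z\le2\lambda+B\}$ satisfies
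\[
E[q]\ge(1-\eta)F_\lambda^\pm(a),\qquad\Var[q]\le\eta E[q].
\]
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial. It suffices to show that every sequence with $\lambda>0$ and $\max\{\lambda,a\}\to\infty$ has a subsequence along which both bounds eventually hold. Write $\tail\equiv1-\Phi$ for the standard normal tail. If $\lambda\to\infty$ and $a/\sqrt\lambda\to z\in[-\infty,\infty)$, then $F_\lambda^\pm(a)\to\tail(z)>0$ and $q\to\tail(z)$ in probability, and both bounds follow.

Otherwise we may assume that $a\to\infty$ and $a^2/\lambda\to\infty$. By Chebyshev's inequality $q\le(2\lambda+B)/a^2\to0$, which gives the variance bound. For the mean, let $\pi_\mu$ be the Poisson probability function with mean $\mu$. To each integer $k\ge0$ with $\pm(k-\lambda)\ge a$ assign $i\equiv k-\lfloor\lambda\rfloor\pm(D+1)$. This map is one-to-one and $\pm i\ge a+D$. It is therefore enough to prove that, for every sequence of such $k$,
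\begin{equation}\label{eq:local}
\liminf\ \sum_{x\le2\lambda+B}\pi_\lambda(x)\frac{\pi_x(x+i)}{\pi_\lambda(k)}\ge1 .
\end{equation}
Put $y\equiv k-\lambda$, so that $|y|\to\infty$ and $i=y+O(1)$. Let $H(r,\mu)\equiv r\log(r/\mu)-r+\mu$ and $g(v)\equiv v-\log(1+v)\ge0$. Differentiation gives $\partial H/\partial r=\log(r/\mu)$ and
\begin{equation}\label{eq:H}
H(k,\lambda)-H(x+y,x)=\int_\lambda^xg(y/u)\,du .
\end{equation}
Passing to subsequences leaves three cases. Below, $c,c',C$ are positive constants that may depend on the sequence.

\emph{Case 1: $\lambda\to\infty$ and $y/\lambda\to0$.} Fix $R$ and consider $|x-\lambda|\le R\sqrt\lambda$. Then $k$, $x$ and $x+i$ are all $\lambda(1+o(1))$, and $H(x+i,x)-H(x+y,x)=o(1)$. The derivative of $g(y/u)$ in $u$ is $O(y^2/\lambda^3)$ on this range. Stirling's formula and \eqref{eq:H} give, uniformly in $x$,
\[
\log\frac{\pi_x(x+i)}{\pi_\lambda(k)}=g(y/\lambda)(x-\lambda)+o(1).
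\]
We may assume that $g(y/\lambda)\sqrt\lambda\to h\in[0,\infty]$. If $h=\infty$, the sum in \eqref{eq:local} diverges. Otherwise its lower limit is at least $E[e^{hG}1\{|G|\le R\}]$ for a standard normal $G$. By symmetry this is at least $P\{|G|\le R\}$. Let $R\to\infty$.

\emph{Case 2: $\lambda\to\infty$ and $|y|\ge c\lambda$.} Keep the single term $x=\lceil\lambda+\sqrt\lambda\rceil$. Since $g(v)/|v|$ is bounded away from zero for $|v|\ge c/2$, the integral in \eqref{eq:H} is at least a constant times $|y|/\sqrt\lambda$, and hence at least $c'\sqrt{|y|}$. Stirling's formula gives $\log\pi_\mu(r)=-H(r,\mu)+O(\log(r+2))$. These remainders, $\log\pi_\lambda(x)$, and $H(x+i,x)-H(x+y,x)$ are all $O(\log|y|)$. So the term diverges.

\emph{Case 3: $\lambda$ is bounded.} Then $k\to\infty$. Keep the term $x=\lfloor\lambda\rfloor+2$, which is
\[
\frac{\lambda^{x-k}e^{-x}x^{x+i}\,k!}{x!\,(x+i)!}\ge c\,(x/\lambda)^{k-x}k^{-C}.
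\]
It diverges because $x/\lambda\ge1+1/\lambda$ stays bounded away from one.
\end{proof}

For $S\subseteq J$ and $x\in[0,\infty)^S$, let $U(x)$ have independent coordinates distributed as $\Poi(x_j)-x_j$. For $u\in\mathbb R^{J\setminus S}$, we regard $(U(x),u)$ as a vector in $\mathbb R^p$.

\begin{lemma}\label{lem:poisson}
For every $\varepsilon>0$ there are $K_0,D<\infty$ such that the following holds for all $p$, $S$, $\lambda\in[0,\infty)^S$ and $u$. Suppose that $t_{j,k}\ge K_0$ whenever $j,k\in S$. Let $t'_{j,k}\equiv t_{j,k}$ for those pairs and $t'_{j,k}\equiv t_{j,k}-D$ for all others. If $Z_j\sim\Poi(\lambda_j)$, $j\in S$, are independent, then
\[
E\Big[\big(P\{(U(\lambda),u)\in V(t)\}-P\{(U(Z),u)\in V(t')\mid Z\}\big)_+\Big]\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tail} does not cover small deviations of counts with small means. We round such deviations up, and recover the loss from the other member of the witness.

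Fix $\eta\in(0,1/2)$ and choose constants in the following order. Take $B\ge2$ with $P\{\Poi(\mu)\le2\mu+B\}\ge1-\eta$ for all $\mu$, which is possible by Chebyshev's inequality. Put $M_1\equiv M(\eta,B,0)$. Take an integer $D\ge M_1$ with $P\{|\Poi(x)-x|\le D-M_1\}\ge1-\eta$ for all $x\le2M_1+B$. Put $M_2\equiv\max\{M_1,M(\eta,B,D)\}$ and $K_0\equiv2M_2+1$. Let
\[
f(y)\equiv\min\{y,\max\{M_2,y-D\}\}.
\]
Then $f(y)\ge a$ if and only if $y\ge a^\sharp$, where $a^\sharp\equiv a+D\,1\{a>M_2\}$.

For $j\notin S$ put $Y_j=Y_j^*\equiv(u_j,-u_j)$. For $j\in S$ put $Y_j\equiv(U_j(\lambda),-U_j(\lambda))$, write $U_j^*\equiv U_j(Z)$, and define
\[
Y_j^{*\pm}\equiv\begin{cases}
-\infty&\text{if }Z_j>2\lambda_j+B,\\
\max\{M_1,f(\pm U_j^*)\}&\text{if }Z_j\le2\lambda_j+B,\ \lambda_j<M_1\text{ and }|U_j^*|\le D-M_1,\\
f(\pm U_j^*)&\text{otherwise.}
\end{cases}
\]
We always have $Y_j^{*\pm}\le\pm U_j^*+D$, and $Y_j^{*\pm}=\pm U_j^*-D$ if $Y_j^{*\pm}>M_2$. In a witness with both members in $S$, one of the two terms exceeds $M_2$. Hence $A(Y^*)$ implies $(U(Z),u)\in V(t')$. Also, $A(Y)$ is the event $(U(\lambda),u)\in V(t)$.

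We now verify \eqref{eq:exit} with $2\eta$ in place of $\eta$. It is trivial for $j\notin S$. It also holds whenever $E[e_j^*]\ge1-2\eta$, since $\Var[e_j^*]\le E[e_j^*](1-E[e_j^*])$. By the choice of $B$ and $D$, this settles the case $\lambda_j<M_1$ and $\min\{a,b\}\le M_1$. In all other cases the exit event is
\[
\{Z_j\le2\lambda_j+B\}\cap\big(\{U_j^*\ge a^\sharp\}\cup\{-U_j^*\ge b^\sharp\}\big).
\]
If $a^\sharp+b^\sharp\le0$, the union is certain and $E[e_j^*]\ge1-\eta$. Otherwise the union is disjoint, so $e_j^*=q^++q^-$. Lemma~\ref{lem:tail} applies to each term whose threshold is finite, with shift $0$ or $D$. Therefore
\[
E[e_j^*]\ge(1-\eta)\big(F_{\lambda_j}^+(a)+F_{\lambda_j}^-(b)\big)\ge(1-\eta)e_j,\qquad
\Var[e_j^*]\le2\Var[q^+]+2\Var[q^-]\le2\eta E[e_j^*].
\]
Lemma~\ref{lem:pivot} gives the bound $4\eta+2\sqrt\eta$, which is at most $\varepsilon$ for small $\eta$.
\end{proof}

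\section{Proofs of the Main Results}

Throughout, category $1$ has the largest probability and $\lambda_j\equiv n\theta_j$. Thus $m=n-\lambda_1$.

\subsection{Proof of Theorem~\ref{thm:dom}}

We use three published results.
\begin{enumerate}
\item[(F1)] The total variation distance between the binomial law with $n$ trials and mean $\Lambda$ and $\Poi(\Lambda)$ is at most $\Lambda/n$ \citep{BH}.
\item[(F2)] The empirical distribution function $F_n$ of $n$ independent uniforms can be coupled with a Brownian bridge $B$ so that
\[
P\Big\{\sup_{0\le s\le d/n}|n(F_n(s)-s)-\sqrt nB(s)|>C\log d+x\Big\}\le Ce^{-cx}
\]
for $1\le d\le n$ and $x>0$, with absolute constants $c,C>0$ \citep{MvZ}.
\item[(F3)] If $G$ is a centered normal vector in $\mathbb R^d$ with all variances at least $\sigma^2$, and $b\in\mathbb R^d$, then $\max_i(G_i-b_i)$ falls in a given interval of length $a$ with probability at most $(a/\sigma)(\sqrt{2\log d}+2)$. This is Nazarov's inequality; see \citet{CCKn}.
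\end{enumerate}

Suppose the theorem fails for some $\varepsilon$. Then there is a sequence of counterexamples $(n,p,\theta,t)$ with $\min t_{j,k}\to\infty$, along which $P\{\xi\in V(t)\}>\varepsilon$. Since $\xi_1=-\sum_{j\ne1}\xi_j$, we have $E[\sum_j|\xi_j|]\le4m$. Markov's inequality thus forces $m\to\infty$. We obtain a contradiction by proving
\begin{equation}\label{eq:goal}
P\{\xi\in V(t)\}\le P^*\{\xi^*\in V(t)\}+o_P(1).
\end{equation}

Divide the categories into the small ones, $S\equiv\{j:\lambda_j<m^{1/5}\}$, and the large ones, $L\equiv J\setminus S$. Then $|L|\le m+1$ and $\sum_S\lambda_j\le2m$. Put
\[
\delta\equiv m^{-1/30},\qquad \sigma_j\equiv\sqrt{\min\{\lambda_j,m\}}\ \text{ for }j\in L,\qquad\sigma_j\equiv0\ \text{ for }j\in S .
\]
For $j\in L$ we have $\sigma_j\ge m^{1/10}$, $\theta_j\le\sigma_j/\sqrt m$ and $\sigma_j^2/2\le\Var[\xi_j]\le\sigma_j^2$. The last claim uses $\theta_j\le1/2$ for $j\ne1$ and $\Var[\xi_1]=\lambda_1m/(\lambda_1+m)$.

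Call $\nu\in[0,\infty)^p$ with $\sum_j\nu_j=n$ \emph{regular} if
\[
\max_{j\in S}\nu_j\le4m^{1/5},\qquad\sum_{j\in S}\nu_j\le4m,\qquad|\nu_j-\lambda_j|\le\sigma_j\log m\ \text{ for all }j\in L .
\]
If $Z_j$, $j\in S$, are binomial or Poisson with means $\nu_j\le b$, where $b\ge1$, then with $r=\lceil3b\rceil$,
\begin{equation}\label{eq:max}
P\Big\{\max_{j\in S}Z_j\ge r\Big\}\le\sum_{j\in S}\frac{\nu_j^r}{r!}\le(e/3)^r\sum_{j\in S}\nu_j .
\end{equation}
The vector $\lambda$ is regular. So is $X$ with probability tending to one, by \eqref{eq:max}, Chebyshev's inequality and Bernstein's inequality, respectively.

\begin{lemma}\label{lem:couple}
Let $\nu$ be regular and let $Z$ be multinomial with parameters $n$ and $\nu/n$. There is a coupled vector $\tilde Z$ such that $\tilde Z_L$ has the law of $Z_L$, and the $\tilde Z_j\sim\Poi(\nu_j)$, $j\in S$, are independent of each other and of $\tilde Z_L$. Moreover, uniformly in $\nu$,
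\begin{enumerate}
\item[(a)] $P\{|Z_j-\tilde Z_j|\le\delta\sigma_j\ \forall j\in L\}\to1$;
\item[(b)] $E[\max_{j\in S}P\{Z_j\ne\tilde Z_j\mid Z\}]\to0$ and $E[\max_{j\in S}P\{Z_j\ne\tilde Z_j\mid\tilde Z\}]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda\equiv\sum_S\nu_j$. Let $M$ and $M'$ be binomial with $n$ trials and mean $\Lambda$, and let $N\sim\Poi(\Lambda)$ be independent of $M'$. Independently, draw two i.i.d.\ sequences of labels, one from $S$ and one from $L$, with probabilities proportional to $\nu$. (No sequence is needed for a set of mass zero.) Let $Z_S$ and $\tilde Z_S$ count the first $M$ and $N$ labels of the first sequence. Let $Z_L$ and $\tilde Z_L$ count the first $n-M$ and $n-M'$ labels of the second. This gives the stated laws. It remains to choose the joint law of $M$ and $(M',N)$.

If $\Lambda\ge\sqrt m$, take $M=M'$, so that (a) is trivial. Given $(Z,N)$, exchangeability of the labels bounds the probability that $Z_j\ne\tilde Z_j$ by $|N-M|(\nu_j/\Lambda+Z_j/M)$. Here $|N-M|=O_P(\sqrt\Lambda)$, $M/\Lambda\to1$ in probability, and $\max_SZ_j=O_P(m^{1/5})$ by \eqref{eq:max}. The largest of these bounds is thus $O_P(m^{-1/20})$. Bounded convergence gives the first part of (b). The second follows in the same way by conditioning on $(\tilde Z,M)$.

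If $\Lambda<\sqrt m$, use (F1) to couple $M$ and $N$ with $P\{M\ne N\}\le m^{-1/2}$, and take $M'$ independent of both. This gives (b). With probability tending to one, $|M-M'|\le m^{1/3}$. Given such values, $|Z_j-\tilde Z_j|$ for $j\in L$ is binomial with mean at most
\[
m^{1/3}\nu_j/(n-\Lambda)\le4m^{1/3}\theta_j\le4m^{-1/6}\sigma_j=o(\delta\sigma_j).
\]
Since $\delta\sigma_j\ge m^{1/15}$, Bernstein's inequality and a union bound give (a).
\end{proof}

Let $W$ have the law of $\xi_L$ and be independent of everything else. For a real number $r$ and $x\in[0,\infty)^S$, define
\[
t^r_{j,k}\equiv t_{j,k}+r\delta(\sigma_j+\sigma_k),\qquad\Psi_r(x)\equiv P\{(U(x),W)\in V(t^r)\}.
\]
Let $\tilde X$ be coupled with $X$ by Lemma~\ref{lem:couple} with $\nu=\lambda$. The following five inequalities together give \eqref{eq:goal}.

\emph{Step 1: $P\{\xi\in V(t)\}\le\Psi_{-1}(\lambda_S)+o(1)$.} If $\xi\in V(t)$, choose a witness as a function of $X$. By Lemma~\ref{lem:couple}, outside an event of probability $o(1)$, passing to $\tilde X$ leaves its small members unchanged and moves each large member $j$ by at most $\delta\sigma_j$. Then $\tilde X-\lambda\in V(t^{-1})$.

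\emph{Step 2: $\Psi_{-1}(\lambda_S)\le\Psi_3(\lambda_S)+o(1)$.} Condition on $U(\lambda_S)$. The constraints for pairs within $S$ do not depend on $r$. The others reduce to at most $(m+2)^2$ constraints $\ell(W)\ge b_\ell+r\delta\sigma_\ell$. Here either $\ell(W)=W_j-W_k$ and $\sigma_\ell=\sigma_j+\sigma_k$, or $\ell(W)=\pm W_j$ and $\sigma_\ell=\sigma_j$. Discard those with $b_\ell=\infty$. Multinomial covariances are nonpositive, so $\Var[\ell(W)]\ge\sigma_\ell^2/4$.

Represent the categories $j\ne1$ by consecutive subintervals of $[0,m/n]$. By (F2) with $d=\lceil m\rceil$, there is a centered normal vector $G$ with the covariance of $W$ such that $\max_L|W_j-G_j|=O_P(\log m)$. This includes $j=1$, whose error is minus the sum of all the others. Since $\delta\sigma_j\ge m^{1/15}$, the two conditional probabilities differ by at most
\[
P\Big\{\max_\ell\frac{\ell(G)-b_\ell}{\sigma_\ell}\in[-2\delta,4\delta]\Big\}+o(1).
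\]
By (F3) this is $O(\delta\sqrt{\log m})+o(1)$, uniformly in the $b_\ell$.

\emph{Step 3: $\Psi_3(\lambda_S)\le\Psi_2(\tilde X_S)+o_P(1)$.} Fix $\varepsilon'>0$ and take the corresponding $K_0$ and $D$ from Lemma~\ref{lem:poisson}. Eventually $t^3_{j,k}=t^2_{j,k}\ge K_0$ for pairs within $S$, and $t^3_{j,k}-D\ge t^2_{j,k}$ for all other pairs. Apply that lemma for each value $u$ of $W$ and average. Jensen's inequality gives $E[(\Psi_3(\lambda_S)-\Psi_2(\tilde X_S))_+]\le\varepsilon'$.

\emph{Step 4: $\Psi_2(\tilde X_S)\le\Psi_2(X_S)+o_P(1)$.} Given $(X,\tilde X)$, couple $U(X_S)$ and $U(\tilde X_S)$ so that they agree wherever $X_j=\tilde X_j$. A witness chosen from $(U(\tilde X_S),W)$ is independent of $X$ given $\tilde X$. Hence
\[
E[(\Psi_2(\tilde X_S)-\Psi_2(X_S))_+]\le2E\Big[\max_{j\in S}P\{X_j\ne\tilde X_j\mid\tilde X\}\Big]\to0 .
\]

\emph{Step 5: $\Psi_2(X_S)\le P^*\{\xi^*\in V(t)\}+o_P(1)$.} Condition on a regular $X$. Take $n$ independent pairs of draws from a maximal coupling of $\theta$ and $X/n$. This couples $W$ with a copy $W^*$ of $\xi_L^*$. Each $W_j^*-W_j$ is, up to sign, a centered binomial variable whose mean before centering is $|X_j-\lambda_j|\le\sigma_j\log m$. By Bernstein's inequality,
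\[
P^*\{|W_j^*-W_j|>\delta\sigma_j\}\le2\exp(-c\delta^2\sigma_j/\log m)\le2\exp(-cm^{1/30}/\log m).
\]
So $\Psi_2(X_S)\le P^*\{(U(X_S),W^*)\in V(t^1)\}+o(1)$, with $U(X_S)$ independent of $W^*$. This vector has the law of $\tilde Z-\nu$ in Lemma~\ref{lem:couple} with $\nu=X$, while $Z-\nu$ has the conditional law of $\xi^*$. Choose a witness as a function of $\tilde Z$ and argue as in Step 1. The last probability is then at most $P^*\{\xi^*\in V(t)\}+o(1)$, uniformly over regular $X$. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $T$ be the largest value of $(\xi_j-\xi_k)/w_{j,k}$ over pairs in $I$ with $\xi_j-\xi_k\ge K$, with $T=-\infty$ if there are none. If $\mathcal C$ fails, then $T>c^*$. We may therefore assume that $P\{T>-\infty\}>\alpha+\varepsilon/2$. As $T$ takes finitely many values, there is a largest real $c$ with $P\{T\ge c\}>\alpha+\varepsilon/2$, and $P\{T>c\}\le\alpha+\varepsilon/2$.

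Put $t_{j,k}\equiv\max\{K,cw_{j,k}\}$ on $I$ and $t_{j,k}\equiv\infty$ elsewhere. Then $\{T\ge c\}=\{\xi\in V(t)\}$, and $\xi^*\in V(t)$ implies $T^*\ge c$. By Theorem~\ref{thm:dom}, with probability at least $1-\varepsilon/2$ we have $P^*\{T^*\ge c\}>\alpha$, and hence $c^*\ge c$. Thus $P\{T>c^*\}\le\alpha+\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}(i)}

By Theorem~\ref{thm:floor}, it suffices to show that $c^*\to\infty$ in probability along any sequence with $m\to\infty$. The categories can be split into two groups with expected totals of at least $m/4$ each: add categories to the first group, starting with category $1$, until its probability reaches $1/4$. Hence $n-\max_jX_j\to\infty$ in probability. Since $J_0$ is nonempty and $\sum_j\xi_j^*=0$, we have $T^*\ge\frac12\max_j|\xi_j^*|$. It remains to show that $P^*\{\max_j|\xi_j^*|\le C\}\to0$ for each $C$, along any sequence of data sets with $n-\max_jX_j\to\infty$.

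If $\max_jX_j(1-X_j/n)\to\infty$, this follows from the central limit theorem. Otherwise we may assume that these variances are bounded. Then all counts are bounded, and the number of positive counts diverges. For fixed $r$, the bootstrap counts of $r$ categories with positive counts converge along a subsequence to independent Poisson variables with means in a fixed interval $[1,C']$. The upper limit of the probability is thus at most $(1-c)^r$, with $c>0$ independent of $r$. Let $r\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}(ii)}

For $p=2$ and $\theta=(1/2,1/2)$, coverage tends to $1-\alpha$ by the central limit theorem and its bootstrap version. By part (i), it remains to show that the probability of a false rejection has upper limit at most $\alpha$ when $n\to\infty$ and $m$ is bounded.

The number $N\equiv n-X_1$ is then bounded in probability. It suffices to argue conditionally on a fixed value of $N$, for large $n$. No false rejection involves category $1$. The other counts are multinomial with $N$ trials and probabilities $\omega_j\equiv\theta_j/(1-\theta_1)$. (If $N=0$ there is no false rejection.)

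\emph{Step 1: a lower bound on the bootstrap tail.} Suppose that $H_{j,k}$ is rejected, with $j,k\ne1$. Write
\[
x\equiv X_j,\qquad d\equiv X_j-X_k\ge1,\qquad s\equiv X_j+X_k,\qquad v\equiv N+3x,\qquad z\equiv(d+2)/\sqrt v .
\]
Rejection implies $P^*\{|\xi_j^*-\xi_1^*|\ge d\}\le\alpha$. As $n\to\infty$, $\xi_j^*-\xi_1^*$ converges in total variation to
\[
Q\equiv2(A_1-x)+(A_2-(N-x)),
\]
where $A_1\sim\Poi(x)$ and $A_2\sim\Poi(N-x)$ are independent. There are finitely many possible $(x,d)$. So, for large $n$, rejection implies $P\{|Q|\ge d\}\le\alpha$.

For $a>0$ let $\kappa(y)\equiv\operatorname{sign}(y-a)\sqrt{2H(y,a)}$, with $H$ as in \eqref{eq:H}. The Poisson limit of the binomial inequalities of \citet{ZS} is
\[
\Phi(\kappa(i))\le P\{\Poi(a)\le i\}\le\Phi(\kappa(i+1)),\qquad i=0,1,\ldots
\]
Integrating $2(1-\sqrt{a/y})\le\log(y/a)\le(y-a)/a$ from $a$ shows that $2(\sqrt y-\sqrt a)\le\kappa(y)\le(y-a)/\sqrt a$. The quantile coupling of $A\sim\Poi(a)$ with a standard normal $G$ therefore satisfies, almost surely,
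\[
\sqrt a\,G-1<A-a<\sqrt a\,G+G^2/4+1 .
\]
This also holds for $a=0$. Apply it to $A_1$ and $A_2$ and rotate the two normal variables. We obtain independent standard normals $G,G'$ with
\[
\sqrt v\,G-3<Q<\sqrt v\,G+(G^2+G'^2)/2+3 .
\]
Since $Q$ is an integer, rejection implies
\begin{equation}\label{eq:Q}
\alpha\ge\tail(z)+P\Big\{G+\frac{G^2+G'^2}{2\sqrt v}\le-z\Big\}.
\end{equation}

\emph{Step 2: a necessary condition for rejection.} By \eqref{eq:Q}, $z\ge1.644$. Since $v\ge4d$, this gives $d+2\ge3.288\sqrt d$. Hence $d\ge7$ and $v\ge28$. If $z\le z_0$, the event in \eqref{eq:Q} thus contains the disc
\[
(G+\sqrt{28})^2+G'^2\le28-2\sqrt{28}\,z_0 .
\]
For $z_0=\sqrt3$, the disc contains the rectangles $[-8,-a]\times[-b,b]$ with $(a,b)=(2.23,0.5)$, $(2.35,1)$ and $(2.57,1.5)$. The right side of \eqref{eq:Q} is then at least
\[
0.0416+0.0128\cdot0.382+0.0093\cdot0.299+0.0050\cdot0.183>0.05 .
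\]
For $z_0=1.76$, the disc contains the rectangle with $(a,b)=(2.4,1)$, and the right side is at least $0.0391+0.0081\cdot0.682>0.0445$. So rejection implies $z\ge\zeta$, where
\[
\zeta\equiv\sqrt3\ \text{ if }\alpha>0.0445,\qquad\zeta\equiv\max\{1.76,\Phi^{-1}(1-\alpha)\}\ \text{ otherwise.}
\]
In both cases
\begin{equation}\label{eq:zeta}
14.4\,\tail(\zeta\sqrt{2.5})\le\alpha .
\end{equation}
In the first case this follows from $\tail(\sqrt{7.5})<0.00309$. In the second, $\tail(1.76\sqrt{2.5})<0.0027$ gives $14.4\,\tail(1.76\sqrt{2.5})<\tail(1.76)$, and $\tail(\zeta\sqrt{2.5})/\tail(\zeta)$ decreases in $\zeta$ because the normal hazard rate increases.

Now $(d+2)^2\ge\zeta^2v\ge12d$ excludes $d=7$, so $s\ge d\ge8$. Substituting $v=N+\frac32s+\frac32d$ and using $\frac32\zeta^2d\ge4d+4$, we find that rejection implies
\begin{equation}\label{eq:nec}
d\ge8\qquad\text{and}\qquad d^2\ge\zeta^2(N+\tfrac32s).
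\end{equation}

\emph{Step 3: summing over the true hypotheses.} Let $0<\omega_j\le\omega_k$; a category of probability zero cannot satisfy \eqref{eq:nec}. Given $N$ and $s\ge8$, the count $X_j$ is binomial with success probability $\rho\equiv\omega_j/(\omega_j+\omega_k)\le1/2$. On \eqref{eq:nec}, its likelihood ratio to the fair binomial is $(4\rho(1-\rho))^{X_k}(2\rho)^d\le(2\rho)^2$. By \citet{BD}, a sum of $s$ independent fair signs is at least $y\sqrt s$ with probability at most $3.18\,\tail(y)$. With $u\equiv N/s\ge1$, the conditional probability of \eqref{eq:nec} is therefore at most
\[
3.18\,(2\rho)^2\,\tail\big(\zeta\sqrt{u+3/2}\big)\le3.18\,(2\rho)^2\,\tail(\zeta\sqrt{2.5})\,e^{-3(u-1)/2}.
\]
Here we used that $\tail(y)e^{y^2/2}$ is decreasing and $\zeta^2\ge3$. Since $s\ge8$,
\[
\frac{N(N-1)}{s(s-1)}\le u\big(1+\tfrac87(u-1)\big)\le u^{15/7}\le1.13\,e^{3(u-1)/2},
\]
where the last inequality is checked at the maximizer $u=10/7$ of the ratio. Finally, $E[s(s-1)\mid N]=N(N-1)(\omega_j+\omega_k)^2$. So $H_{j,k}$ is rejected with probability at most $14.4\,\tail(\zeta\sqrt{2.5})\,\omega_j^2$ given $N$. Over the true hypotheses, $\sum\omega_j^2\le\sum_{j,k}\omega_j\omega_k=1$. The union bound and \eqref{eq:zeta} complete the proof. \qed

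\subsection{Proof of Theorem~\ref{thm:limits}}

(i) Two observations share a category with probability at most $n^2/p\to0$. The divergence of $c^*$ was shown in the proof of Theorem~\ref{thm:plain}(i).

(ii) Write the normal vector as $G_j=\sqrt{X_j}Z_j-X_jZ_0/\sqrt n$, where $Z_1,\ldots,Z_p$ are independent standard normals and $Z_0\equiv\sum_l\sqrt{X_l/n}\,Z_l$ is standard normal. We have
\[
E[e^{\pm\sqrt{X_j}Z_j}]=E[e^{X_j/2}]\le\exp\big((n/p)(\sqrt e-1)\big)\le2p^{\sqrt e-1}.
\]
As $\sqrt e<1.66$, a union bound gives $\max_j\sqrt{X_j}|Z_j|\le1.66\log p$ with probability tending to one, and also $\max_jX_j=O_P(\log p)$. Moreover $G_1=O_P(\sqrt{\log p})$. So $P\{\max_k|G_1-G_k|>1.67\log p\}\to0$. By Markov's inequality, the conditional critical value is at most $1.67\log p$ with probability tending to one.

On the other hand, Stirling's formula gives $P\{X_j\ge2.7\log p\}\ge p^{-0.99}$ for large $p$, because $2.7\log2.7-1.7<0.99$. Multinomial counts satisfy $P\{X_j<a\ \forall j\}\le\prod_jP\{X_j<a\}$ \citep{Mallows}. Hence, with probability tending to one, $\max_jX_j\ge2.7\log p$ and $X_1\le1.01\log p$. Some $H_{j,1}$ is then rejected, and $R_{n,1}$ excludes $r_1=1$.

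(iii) With probability tending to one $X=(n,0)$. Then $c^*=0$, while $\xi_1-\xi_2=2/n>0$. \qed

\begin{thebibliography}{99}
\bibitem[Barbour and Hall(1984)]{BH} Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95, 473--480.

\bibitem[Bazylik et~al.(2024)]{BMRSW} Bazylik, S., Mogstad, M., Romano, J.~P., Shaikh, A.~M. and Wilhelm, D. (2024). Finite- and large-sample inference for ranks using multinomial data with an application to ranking political parties. arXiv:2402.00192.

\bibitem[Bentkus and Dzindzalieva(2015)]{BD} Bentkus, V. and Dzindzalieva, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21, 1231--1237.

\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

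\bibitem[Chernozhukov et~al.(2017a)]{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017a). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability}, 45, 2309--2352.

\bibitem[Chernozhukov et~al.(2017b)]{CCKn} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017b). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

\bibitem[Chernozhukov et~al.(2022)]{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics}, 50, 2562--2586.

\bibitem[Deng(2020)]{Deng} Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

\bibitem[Deng and Zhang(2020)]{DZ} Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Annals of Statistics}, 48, 3643--3671.

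\bibitem[Gin\'e and Zinn(1991)]{GZ} Gin\'e, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. \emph{Annals of Probability}, 19, 758--782.

\bibitem[Kontorovich and Painsky(2024)]{KP} Kontorovich, A. and Painsky, A. (2024). Distribution estimation under the infinity norm. arXiv:2402.08422.

\bibitem[Lopes et~al.(2020)]{LLM} Lopes, M.~E., Lin, Z. and M\"uller, H.-G. (2020). Bootstrapping max statistics in high dimensions: Near-parametric rates under weak variance decay and application to functional and multinomial data. \emph{Annals of Statistics}, 48, 1214--1229.

\bibitem[Mallows(1968)]{Mallows} Mallows, C.~L. (1968). An inequality involving multinomial probabilities. \emph{Biometrika}, 55, 422--424.

\bibitem[Mason and van Zwet(1987)]{MvZ} Mason, D.~M. and van Zwet, W.~R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Annals of Probability}, 15, 871--884.

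\bibitem[Mogstad et~al.(2024)]{MRSW} Mogstad, M., Romano, J.~P., Shaikh, A.~M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. \emph{Review of Economic Studies}, 91, 476--518.

\bibitem[Romano and Shaikh(2012)]{RS} Romano, J.~P. and Shaikh, A.~M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. \emph{Annals of Statistics}, 40, 2798--2822.

\bibitem[Romano and Wolf(2005)]{RW} Romano, J.~P. and Wolf, M. (2005). Stepwise multiple testing as formalized data snooping. \emph{Econometrica}, 73, 1237--1282.

\bibitem[Russo(1981)]{Russo} Russo, L. (1981). On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56, 229--237.

\bibitem[Zubkov and Serov(2013)]{ZS} Zubkov, A.~M. and Serov, A.~A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications}, 57, 539--544.
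\end{thebibliography}
\end{document}
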